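# A $\sqrt d$ Barrier for Boosting by Geometric Medians

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting for vector-valued prediction combines weak predictions by a geometric median, at the cost of enlarging the error tolerance by a factor $\beta$. Qian and Ge (2026) show that any weighted majority of accurate predictions suffices for $\ell_1$ and total variation, with $\beta$ of order $d$. Their guarantees for $\ell_2$, Hellinger and KL need more than a majority. We determine how far these results can be improved by changing the loss that defines the median. For all five divergences, the best factor available from an arbitrary majority is $\Theta(\sqrt d)$. The lower bound covers every locally Lipschitz loss, without convexity or symmetry, and yields a weak learner that defeats every choice of boosting weights. Its proof counts the flags of a polytope. For convex losses the bound persists when the tolerance is known, and a weaker form persists for majorities with a positive edge.

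## 1 Introduction

A boosting algorithm reweights the sample until most of the ensemble is accurate on every example, and then aggregates the ensemble. For binary labels the aggregate is a vote (Freund and Schapire, 1997), and for real labels it is a median (Kégl, 2003). In both cases any weighted majority of accurate predictions makes the aggregate accurate. This is why an arbitrarily small edge can be boosted.

Qian and Ge (2026) extend this scheme to vectors in their algorithm GeoMedBoost. They call a divergence $(\alpha,\beta)$-stable if weight $\alpha$ within distance $\varepsilon$ of the target forces the geometric median within distance $\beta\varepsilon$. Each of their guarantees gives something up: either $\beta$ is linear in the dimension, or $\alpha$ stays away from $1/2$. For KL they obtain a guarantee by taking the median under a different loss, the Hellinger distance. They also ask what other aggregation rules can achieve.

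In this paper we find the limit of that change of loss. We allow any locally Lipschitz loss, designed for the target divergence and the dimension, and ask for stability at every $\alpha>1/2$. The table shows the outcome, with $m=d-1$ on the simplex.

| Divergence | Qian and Ge (2026) | Every loss needs | Some loss achieves |
|---|---|---|---|
| $\ell_1$ | $d$ | $\sqrt d/(2e)$ | $\sqrt{2d}$ |
| $\ell_2$ | unbounded as $\alpha\downarrow 1/2$ | $\sqrt{d/(2\pi e)}$ | $\sqrt d$ |
| $\mathrm{TV}$ | $2m$ | $\sqrt m/(4e)$ | $2\sqrt{2m}$ |
| $\mathrm H$ | requires $\alpha>2/3$ | $\sqrt{m/(2\pi e)}$ | $4\sqrt m$ |
| $\sqrt{\mathrm{KL}}$ | requires $\alpha>2/3$ and bounded ratios | $\sqrt{m/(2\pi e)}$ | $\sqrt m$ |

The upper bounds are coordinatewise medians in suitable coordinates. The main work is to show that no other loss improves their order.

**Contributions.**

- **A lower bound for all losses.**
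  - We bound $\beta$ below by a volume invariant of the target divergence (Theorem 3). The bound has the right order for every $\ell_p$ norm and for $\mathrm{TV}$, $\mathrm H$ and $\sqrt{\mathrm{KL}}$ (Propositions 8 and 9).
  - We construct a weak learner for which every weighted median of its hypotheses fails with constant probability below this factor (Corollary 7).
- **Relaxations of the requirement.**
  - Convex losses obey the same bound even if they are tuned to $\varepsilon$ (Theorem 10).
  - At $\alpha=1/2+\zeta$, convex losses need $\beta=\Omega(R/\log 2R)$ for $\ell_1$ and $\ell_2$, where $R=\min\{\sqrt d,\,2^{\sqrt{\log_2(1/\zeta)}}\}$ (Theorem 12). We do not have a matching upper bound in $\zeta$.
  - For medians of $D$ linear features, with $d^2\le D\le 2^d$, the best Euclidean factor is $\Theta(\sqrt{d/\log D})$ (Theorem 13).

**Organization.** Section 2 reviews earlier work and Section 3 sets up notation. Section 4 proves the main lower bound and its consequence for boosting. Section 5 evaluates the bound and matches it for specific divergences. Section 6 treats the three relaxations.

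## 2 Related Work

**Aggregating a majority.** Minsker (2015) proved stability of the geometric median in Banach and Hilbert spaces, with factors that diverge as $\alpha\downarrow1/2$. Hsu and Sabato (2016) compare it with rules in the style of Nemirovski and Yudin (1983) and prove constant lower bounds for arbitrary rules. In any metric space, the center of a smallest ball carrying a majority has factor $2$. Our barrier therefore concerns rules that minimize a weighted sum of losses, and it separates them from general rules. The $\sqrt d$ error of the geometric median for contaminated Gaussians (Lai et al., 2016) is a different effect, since there the clean points themselves lie at distance about $\sqrt d$ from the target.

**Medians under other distances.** Witzgall's (1964) majority theorem says that a point carrying a majority is the median under any metric. The closest work to ours is by Comăneci and Plastria (2023), who ask when a median stays bounded as the contamination approaches the breakdown point. They show that it does for polyhedral gauges, that it does not for locally strictly convex norms, and that in the plane polyhedrality is necessary. We ask how small such a bound can be in dimension $d$. We know of no earlier lower bound that grows with $d$ and holds for all losses, or even for all norms.

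**Limits of boosting, and flags.** Long and Servedio (2010) rule out all convex potentials under label noise. Our obstruction lies in the aggregation step and uses noiseless labels. Flags of polytopes are known to govern volume growth in Hilbert geometry (Vernicos and Walsh, 2021) and to bound the Mahler volume (Winter, 2026). Lemma 4 is in the same spirit but uses neither result.

## 3 Preliminaries

The label space is either $\mathcal Y=\mathbb R^d$ with $\mathrm{div}(z,y)=\|z-y\|$ for some norm, or the simplex $\mathcal Y=\Delta_d$, $d\ge2$, with one of
$$\mathrm{TV}(z,y)=\tfrac12\|z-y\|_1,\qquad \mathrm H(z,y)=\tfrac1{\sqrt2}|\sqrt z-\sqrt y|,\qquad \sqrt{\mathrm{KL}}(z,y)=\Big(\sum_jz_j\log\frac{z_j}{y_j}\Big)^{1/2}.$$
Here $|\cdot|$ is the Euclidean norm. Let $m=\dim\mathcal Y$. Open sets are relative to the affine hull of $\mathcal Y$, whose directions we identify with $\mathbb R^m$. Write $B_\varepsilon(z)=\{y:\mathrm{div}(z,y)\le\varepsilon\}$. An *ensemble* $\eta$ consists of finitely many points $y_t\in\mathcal Y$ with weights $\eta_t$ summing to one.

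We use two properties of these divergences.

- **(D1)** There is $c_0>0$ with $\mathrm{div}(z,y)\ge c_0|z-y|$ for all $z,y$.
- **(D2)** At each interior point $y_0$ there is a norm such that $\mathrm{div}(y_0+sa,y_0+sb)=s\|a-b\|_{y_0}+o(s)$ as $s\downarrow0$, uniformly for bounded $a,b$.

Both are immediate for norms and for $\mathrm{TV}$. For $\mathrm H$ and $\sqrt{\mathrm{KL}}$, (D1) follows from $\mathrm{TV}\le\sqrt2\,\mathrm H$ and Pinsker's inequality. Taylor expansion gives (D2), with $\|a\|_{y_0}^2$ a constant multiple of $\sum_ja_j^2/y_{0j}$.

**Definition 1 (Generalized geometric median).** A *median* consists of a search space $\mathcal Z$, a loss $\rho:\mathcal Y\times\mathcal Z\to(-\infty,\infty]$, and a decoder $\psi:\mathcal Z\to\mathcal Y$. Its output is
$$\mathrm{med}(\eta)=\psi\Big(\arg\min_{u\in\mathcal Z}\sum_t\eta_t\,\rho(y_t,u)\Big).$$
It is *regular* if there is a nonempty open set $U\subseteq\mathcal Y$ with two properties. Each $g\in U$ has exactly one preimage $\hat g$ under $\psi$. For each $y\in U$, the function $g\mapsto\rho(y,\hat g)$ is finite and locally Lipschitz on $U$.

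The basic case is $\mathcal Z=\mathcal Y$ with $\psi$ the identity. The decoder also allows one to minimize without constraints and then project. Regularity holds in the basic case for every finite loss that is convex or continuously differentiable in $g$. It holds for all five medians of Qian and Ge (2026). Nothing is assumed about the dependence on $y$.

**Definition 2 (Stability).** A median is *$(\alpha,\beta)$-stable at tolerance $\varepsilon$*, where $\beta\ge1$, if for all $\eta$ and $z$,
$$\eta(B_\varepsilon(z))\ge\alpha\quad\Longrightarrow\quad\emptyset\ne\mathrm{med}(\eta)\subseteq B_{\beta\varepsilon}(z).$$
It is *majority-stable with factor $\beta$* if this holds for every $\alpha>1/2$. When no tolerance is named, the condition is required for all $\varepsilon\ge0$, as in Qian and Ge (2026).

Taking $\varepsilon=0$ shows that a majority-stable median *respects majorities*: $\mathrm{med}(\eta)=\{y\}$ whenever $\eta(\{y\})>1/2$.

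For the unit ball $B$ of a norm on $\mathbb R^m$, let $\mathrm{Det}(B)$ be the largest determinant of an $m\times m$ matrix whose rows have dual norm at most one. Set
$$\kappa(B)=\Big(\frac{m+1}{\mathrm{Det}(B)\,\mathrm{vol}(B)}\Big)^{1/m}.$$
This number is invariant under linear isomorphisms. We write $\kappa(\mathrm{div})$ for its value on the norm in (D2). For our divergences it does not depend on $y_0$.

We rely on three classical facts.

- **Zero principle** (from Brouwer's theorem). A continuous self-map $T$ of a Euclidean space has a zero if $\langle T(x),x\rangle>0$ for all large $x$.
- **Area formula** (Federer, 1969, 3.2.3). For Lipschitz $f:\mathbb R^m\to\mathbb R^m$ and measurable $E$, $\int_E|\det Df|=\int\#(E\cap f^{-1}(t))\,dt$.
- **Metric differentiability** (Kirchheim, 1994, Theorem 2). Let $f$ be a Lipschitz map from $\mathbb R^m$ to a metric space. For almost every $y_0$ there is a seminorm $N$ with $\mathrm{dist}(f(y),f(y'))=N(y-y')+o(|y-y_0|+|y'-y_0|)$.

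## 4 Majority Stability and the Boosting Lower Bound

**Theorem 3.** *If a regular median is majority-stable with factor $\beta$, then $\beta\ge\kappa(\mathrm{div})$.*

The proof has two parts. Respecting majorities forces the loss to be a metric, which near a suitable point looks like an unknown norm. Stability then forces the subgradients of this norm on every distant ball into a proper face of the dual ball. We first show that this is impossible when $\beta$ is small.

**Lemma 4 (Flag lemma).** *Let $B$ be the unit ball of a norm on $\mathbb R^m$ and let $\beta>0$. Let $K=-K\subset\mathbb R^m$ be compact and convex, with support function $h$. Suppose an arbitrary map $V:\mathbb R^m\to K$ satisfies:*

*(a) $\langle V(y),y\rangle\ge h(y)-C$ for some constant $C$ and all $y$;*

*(b) $\operatorname{conv}V(x+B)$ misses the relative interior of $K$ whenever $x\notin\beta B$.*

*Then $\beta\ge\kappa(B)$.*

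A useful example has $B$ Euclidean, $K$ the cube and $V(y)=\operatorname{sign}(y)$. The map $\lambda$ built below then sorts the absolute coordinates of $x\in[-1,1]^m$, and it takes a typical value once for each flag of the cube.

**Proof of Lemma 4.**

*Step 1: $K$ is a full-dimensional polytope.* Choose a lattice $\Lambda$ with $\Lambda+\frac12B=\mathbb R^m$. Let $W(x)$ be the average of $V(y)$ over $y\in\Lambda$, with weights proportional to $(1-\|x-y\|)_+$. Then $W$ is continuous and $W(x)\in\operatorname{conv}V(x+B)$. By (a),
$$\langle W(x),x\rangle\ge h(x)-C',\qquad C'=C+2\max_Bh.\tag{1}$$

Suppose $L=\operatorname{span}K$ is a proper subspace. Take $a\perp L$ so large that $a+L$ misses $\beta B$. For $\ell\in L$, (1) gives $\langle W(a+\ell),\ell\rangle\ge h(\ell)-C'$, and $h$ is a norm on $L$. By the zero principle, $W$ vanishes somewhere on $a+L$. This contradicts (b), since $0$ is in the relative interior of $K$. Hence $L=\mathbb R^m$.

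For $p\in\operatorname{int}K$ there is $c>0$ with $h(x)-\langle p,x\rangle\ge c|x|$. So $W-p$ has a zero by (1), and this zero lies in $\beta B$ by (b). Thus $\operatorname{int}K$ lies in the convex hull of the finite set $V(\Lambda\cap(\beta+1)B)\subseteq K$, and $K$ is a polytope.

*Step 2: a continuous record of faces.* Faces are nonempty and include $K$. Let $c_G$ be the average of the vertices of a face $G$. Let $F(x,r)$ be the smallest face containing $V(x+rB)$, which increases with $r$. Define
$$\mu_G(x)=\operatorname{length}\{r\in(0,1):F(x,r)=G\},\qquad\Theta(x)=\sum_G\mu_G(x)\,c_G.$$
For each face $G$, with distance measured in $\|\cdot\|$,
$$\sum_{G'\subseteq G}\mu_{G'}(x)=\min\big\{1,\operatorname{dist}(x,\{y:V(y)\notin G\})\big\}.$$
The right side is continuous. By induction on $\dim G$, every $\mu_G$ is continuous, and so is $\Theta$.

We claim that $\Theta(\beta B)\supseteq\operatorname{int}K$. Let $\chi:\mathbb R^m\to[0,1]$ be continuous, compactly supported, and equal to one on $\beta B$. Put $T=\chi\Theta+(1-\chi)W$. As in Step 1, each $p\in\operatorname{int}K$ equals $T(x)$ for some $x$.

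If $x\notin\beta B$, then $\operatorname{conv}V(x+B)$ is a convex subset of $\partial K$, so $F(x,1)$ is a proper face. That face contains $\Theta(x)$ and $W(x)$, hence $p$, which is impossible. Thus $x\in\beta B$ and $\Theta(x)=p$.

*Step 3: counting preimages.* For $i=1,\dots,m$, set
$$\lambda_i(x)=\sum_{\dim G<i}\mu_G(x)=\operatorname{length}\{r\in(0,1):\dim F(x,r)<i\}.$$
Since $F(x,r)\subseteq F(x',r+\|x-x'\|)$, each $\lambda_i$ is $1$-Lipschitz for $\|\cdot\|$. Hence $\lambda=(\lambda_1,\dots,\lambda_m)$ satisfies $|\det D\lambda|\le\mathrm{Det}(B)$ almost everywhere.

A *flag* is a chain of faces $G_0\subset\dots\subset G_m=K$ with $\dim G_i=i$. An $i$-dimensional polytope has at least $i+1$ facets, so $K$ has at least $(m+1)!$ flags. Fix $0=t_0<t_1<\dots<t_m<t_{m+1}=1$. For each flag, the point
$$p=\sum_{i=0}^m(t_{i+1}-t_i)\,c_{G_i}$$
lies in $\operatorname{int}K$, so it equals $\Theta(x)$ for some $x\in\beta B$.

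The barycentric subdivision triangulates $K$. Therefore $p$ has only one representation as a convex combination of the $c_G$ supported on a chain. This gives $\mu_{G_i}(x)=t_{i+1}-t_i$, and so $\lambda(x)=(t_1,\dots,t_m)$. It also shows that different flags give different $p$, hence different $x$.

The admissible vectors $(t_1,\dots,t_m)$ fill a set of volume $1/m!$. By the area formula,
$$\beta^m\,\mathrm{vol}(B)\,\mathrm{Det}(B)\ge\int_{\beta B}|\det D\lambda|\ge\frac{(m+1)!}{m!}=m+1.\qquad\blacksquare$$

Next we find a norm inside an arbitrary regular loss. For $y,g\in U$, write $\bar\rho(y,g)=\rho(y,\hat g)-\rho(y,\hat y)$.

**Lemma 5.** *If a regular median respects majorities, there are $y_0\in U$ and a norm $N$ such that $\bar\rho(y_0+sa,y_0+sb)=sN(a-b)+o(s)$, uniformly for bounded $a,b$.*

**Proof of Lemma 5.** One-point ensembles give $\bar\rho(y,g)>0$ for $g\ne y$. For $y,y'\in U$, put weight $\alpha>1/2$ on $y$ and the rest on $y'$. The minimizer is $\hat y$. Comparing it with $\hat g$ and letting $\alpha\downarrow1/2$ gives
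$$\bar\rho(y',y)\le\bar\rho(y,g)+\bar\rho(y',g).$$
Taking $g=y'$ yields symmetry. So $\bar\rho$ is a metric on $U$.

Fix a closed cube $Q_0\subset U$. The sets $\{y\in Q_0:\bar\rho(y,g)\le k|y-g|\text{ for all }g\in Q_0\}$, $k\in\mathbb N$, cover $Q_0$ by regularity. They are closed because $\bar\rho(\cdot,g)=\bar\rho(g,\cdot)$ is continuous. By Baire's theorem one of them contains a cube $Q$, which we take to be $[0,1]^m$ after an affine change of coordinates. Apply metric differentiability to the nearest-point projection $\mathbb R^m\to(Q,\bar\rho)$. This gives the stated expansion at almost every $y_0\in Q$, with $N$ a seminorm.

To get a norm we use the cube argument of Besicovitch (1952). Let $f_j(y)$ be the $\bar\rho$-distance from $y$ to the face $\{y_j=0\}$ of $Q$. It vanishes on that face and, by compactness, is at least some $c>0$ on the opposite face. The Poincaré–Miranda theorem gives $f(Q)\supseteq[0,c]^m$. By the area formula, $Df$ is invertible on a set of positive measure. Choose an interior $y_0$ in this set at which the expansion holds. Each $f_j$ is $1$-Lipschitz for $\bar\rho$, so $N(a)\ge\|Df(y_0)a\|_\infty>0$ for $a\ne0$. $\blacksquare$

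The two lemmas produce a hard ensemble that tolerates small changes of weights.

**Lemma 6.** *Suppose a regular median respects majorities and $0<\beta<\kappa(\mathrm{div})$. There are $\varepsilon>0$, $r\in(0,1]$, points $z,y_0,\dots,y_k$ and $\nu\in\Delta_k$ such that:*

*(i) $y_1,\dots,y_k\in B_\varepsilon(z)$ and $y_0\notin B_{\beta\varepsilon}(z)$;*

*(ii) $\mathrm{med}(\eta)$ misses $B_{\beta\varepsilon}(z)$ for all weights $\eta$ on $y_0,\dots,y_k$ with $|\eta-(\frac12,\frac12\nu)|\le r$.*

**Proof of Lemma 6.** Take $y_0$ and $N$ from Lemma 5, and fix $\beta<\beta'<\kappa(\mathrm{div})$. Let $B$ be the unit ball of $\|\cdot\|_{y_0}$, let $K$ be the dual ball of $N$, and choose subgradients $V(a)\in\partial N(a)$. Condition (a) of Lemma 4 holds with $C=0$, so (b) fails for $\beta'$.

Hence there are $x$ with $\|x\|_{y_0}>\beta'$, points $a_1,\dots,a_k\in x+B$ and $\nu\in\Delta_k$ with $\bar v=\sum_i\nu_iV(a_i)\in\operatorname{int}K$. For some $c>0$ and all $u$,
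$$\tfrac12N(u)+\tfrac12\sum_i\nu_i\big(N(a_i-u)-N(a_i)\big)\ge\tfrac12\big(N(u)-\langle\bar v,u\rangle\big)\ge c|u|.\tag{2}$$

Set $y_i=y_0+sa_i$, $z=y_0+sx$ and $\varepsilon=s\beta'/\beta$. For small $s$, (D2) gives (i).

Let $g=y_0+su\in B_{\beta\varepsilon}(z)$. By (D1), $u$ is bounded independently of $s$, so $g\in U$ for small $s$. By (D2), $\|u-x\|_{y_0}\le\beta'+o(1)$, so $|u|\ge c'$ for a constant $c'>0$. Lemma 5 and (2) now give, uniformly in $g$ and $\eta$,
$$\sum_{i=0}^k\eta_i\big(\rho(y_i,\hat g)-\rho(y_i,\hat y_0)\big)\ge s\big(cc'-O(r)-o(1)\big).$$
This is positive for small $r$ and $s$. So $\hat g$ is not a minimizer, and it is the only preimage of $g$. $\blacksquare$

**Proof of Theorem 3.** Suppose $\beta<\kappa(\mathrm{div})$. In Lemma 6 take $\eta=(1-\alpha,\alpha\nu)$ with $\alpha$ slightly above $1/2$. Then $\eta(B_\varepsilon(z))\ge\alpha$, while $\mathrm{med}(\eta)$ misses $B_{\beta\varepsilon}(z)$. This contradicts stability. $\blacksquare$

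### 4.1 Consequence for Boosting

A booster chooses its own weights, so it might hope to avoid the hard ensemble. The next result shows that it cannot.

**Corollary 7.** *Suppose a regular median respects majorities and $0<\beta<\kappa(\mathrm{div})$. There are $\varepsilon>0$, $\alpha>1/2$, a finitely supported distribution $\mathcal D$ of examples $(X,Y)$, and hypotheses $h_1,\dots,h_n$ such that:*

*(i) under every reweighting of the examples, some $h_j$ has $\mathrm{div}(Y,h_j(X))\le\varepsilon$ with probability at least $\alpha$;*

*(ii) for every $w\in\Delta_n$, every predictor $f$ that outputs a median of $h_1(x),\dots,h_n(x)$ with weights $w$ satisfies $\Pr_{\mathcal D}\{\mathrm{div}(Y,f(X))>\beta\varepsilon\}\ge1/5$.*

**Proof of Corollary 7.** Use the objects of Lemma 6, and set $\delta=r^2/8$ and $\zeta=\delta/200$. Let $X\in\{0,\dots,k\}^n$ have independent coordinates with law $\eta^\zeta=(\frac12-\zeta,(\frac12+\zeta)\nu)$. Put $Y=z$ and $h_j(X)=y_{X_j}$.

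Let $E$ be the event that at least a fraction $\alpha=\frac12+\frac\zeta2$ of the coordinates are nonzero. Choose $n$ so that $\Pr(E)\ge0.99$, and let $\mathcal D$ be the law conditioned on $E$. Averaging over $j$ gives (i). For (ii), it suffices to show that the median misses $B_{\beta\varepsilon}(z)$ with probability at least $0.24$ before conditioning. Let $\eta_i=\sum_{j:X_j=i}w_j$.

Suppose $\max_jw_j<\delta$. Then $\mathbb E|\eta-\eta^\zeta|^2\le\sum_jw_j^2\le\delta$, so $|\eta-\eta^\zeta|\le r/2$ with probability at least $1/2$. On that event Lemma 6(ii) applies.

Otherwise, say $w_1\ge\delta$. Generate the zero coordinates by marking each coordinate with a fair coin and then erasing each mark with probability $2\zeta$. With probability at least $1/4$, the first coordinate and at least half of the remaining weight are marked, for a total of at least $(1+\delta)/2$. The erased weight has mean $\zeta$, so it is below $\delta/2$ with probability at least $0.99$. Hence $\eta_0>1/2$ with probability at least $0.24$. The median is then $y_0\notin B_{\beta\varepsilon}(z)$. $\blacksquare$

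## 5 Optimal Factors for Specific Divergences

Every upper bound below uses a loss $\|\Phi(y)-u\|_1$, whose minimizers are coordinatewise weighted medians of the points $\Phi(y_t)$. We use the fact that an interval carrying more than half of the weight contains every weighted median.

### 5.1 Vector-Valued Prediction

**Proposition 8 ($\ell_p$ norms).** *Let $\mathrm{div}$ be the $\ell_p$ distance on $\mathbb R^d$, $1\le p\le\infty$.*

*(i) $\kappa(\mathrm{div})\ge d^{\min\{1/2,1/p\}}/(2e)$. For $p=2$, $\kappa(\mathrm{div})\ge\sqrt{d/(2\pi e)}$.*

*(ii) The median under some norm is majority-stable with factor $\sqrt{2d}$ if $p\le2$, and with factor $d^{1/p}$ if $p\ge2$.*

**Proof of Proposition 8.** Hadamard's inequality gives $\mathrm{Det}(B)^{1/d}\le d^{(1/p-1/2)_+}$. For finite $p$, the bound $\Gamma(1+x)\ge(x/e)^x$ gives
$$\mathrm{vol}(B)^{1/d}=\frac{2\Gamma(1+1/p)}{\Gamma(1+d/p)^{1/d}}\le2\Gamma(1+1/p)\Big(\frac{ep}d\Big)^{1/p}\le2e\,d^{-1/p}.$$
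The middle bound equals $\sqrt{2\pi e/d}$ at $p=2$. For $p=\infty$, $\mathrm{vol}(B)^{1/d}=2$. This proves (i).

For $p\ge2$, use the loss $\|y-g\|_1$. Every coordinate of the median is within $\varepsilon$ of the target, which gives the factor $d^{1/p}$.

For $p\le2$, we use the change of basis behind the classical Banach–Mazur estimate for $\ell_1^d$ and $\ell_\infty^d$ (Gurarii et al., 1966). The matrix $A_{jk}=\cos(2\pi jk/d)+\sin(2\pi jk/d)$ satisfies $A^\top A=dI$ and $|A_{jk}|\le\sqrt2$. Use the loss $\|A(y-g)\|_1$. Every $y\in B_\varepsilon(z)$ has $\|A(y-z)\|_\infty\le\sqrt2\,d^{1-1/p}\varepsilon$, and therefore so does every median $g$. Hence
$$\|g-z\|_p\le d^{1/p-1/2}|g-z|\le d^{1/p-1/2}\|A(g-z)\|_\infty\le\sqrt{2d}\,\varepsilon.\qquad\blacksquare$$

Thus the $\ell_1$ median is not the best median for the $\ell_1$ distance. A change of basis saves a factor of order $\sqrt d$, and no regular loss saves more.

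### 5.2 Conditional Density Estimation

**Proposition 9 (Simplex divergences).** *Let $m=d-1$.*

*(i) $\kappa(\mathrm{TV})\ge\sqrt m/(4e)$ and $\kappa(\mathrm H)=\kappa(\sqrt{\mathrm{KL}})\ge\sqrt{m/(2\pi e)}$.*

*(ii) There are regular majority-stable medians with factor $2\sqrt{2m}$ for $\mathrm{TV}$, $4\sqrt m$ for $\mathrm H$, and $\sqrt m$ for $\sqrt{\mathrm{KL}}$.*

**Proof of Proposition 9.** Let $\pi$ delete the last coordinate. If $\sum_jx_j=0$, then
$$\tfrac12\|\pi x\|_1\le\tfrac12\|x\|_1\le\|\pi x\|_1.\tag{3}$$
So the unit ball of $\mathrm{TV}$ lies between the $\ell_1^m$ ball and its double, which lowers $\kappa$ by at most a factor $2$. The local norms of $\mathrm H$ and $\sqrt{\mathrm{KL}}$ are Euclidean. Proposition 8 now gives (i).

*Total variation.* Let $\mathcal Z$ be the affine hull of the simplex. Put $\rho(y,u)=\|A\pi(y-u)\|_1$, with $A$ the matrix above of size $m$, and $\psi(u)=u_+/\|u_+\|_1$. By (3) and Proposition 8, every minimizer has $\frac12\|u-z\|_1\le2\sqrt{2m}\,\varepsilon$. Decoding does not increase the distance, because $\|\psi(u)-u_+\|_1=\|u_-\|_1$ and so
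$$\|\psi(u)-z\|_1\le\|u_-\|_1+\|u_+-z\|_1=\|u-z\|_1.$$

*Hellinger distance.* Let $\sigma(y)$ be the stereographic projection of $\sqrt y$ from $-\mathbf 1/\sqrt d$ onto $\mathbf 1^\perp$, written in orthonormal coordinates. Since $\sqrt y$ lies in the opposite hemisphere, $|\sigma(y)|\le1$. The chord formula
$$|\sqrt y-\sqrt z|=\frac{2|\sigma(y)-\sigma(z)|}{\sqrt{(1+|\sigma(y)|^2)(1+|\sigma(z)|^2)}}$$
shows that $\sqrt2\,\mathrm H(z,y)$ lies between $|\sigma(y)-\sigma(z)|$ and twice that. Take $\mathcal Z=\mathbb R^m$ and $\rho(y,u)=\|\sigma(y)-u\|_1$, and let $\psi(u)$ minimize $|\sigma(g)-u|$ over $g\in\Delta_d$. Every minimizer $u$ has $|u-\sigma(z)|\le\sqrt{2m}\,\varepsilon$. Hence $|\sigma(\psi(u))-\sigma(z)|\le2\sqrt{2m}\,\varepsilon$ and $\mathrm H(z,\psi(u))\le4\sqrt m\,\varepsilon$.

*KL divergence.* Use the conditional probabilities $q_j(y)=y_j/(y_j+\dots+y_d)$ for $j\le m$, with $0/0=0$. Take $\mathcal Z=[0,1]^m$, $\rho(y,u)=\|q(y)-u\|_1$ and $\psi(u)_j=u_j\prod_{i<j}(1-u_i)$, where $u_d=1$. Then $\psi(q(y))=y$. Writing $\mathrm{kl}$ for the Bernoulli divergence, the chain rule gives
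$$\mathrm{KL}(z,\psi(u))=\sum_{j=1}^m(z_j+\dots+z_d)\,\mathrm{kl}(q_j(z),u_j),$$
with $0\cdot\infty=0$. The $j$th term is nonnegative and convex in $u_j$. It is therefore at most $\varepsilon^2$ on an interval that contains $q_j(y)$ for every $y\in B_\varepsilon(z)$. That interval contains the median, so $\mathrm{KL}(z,\psi(u))\le m\varepsilon^2$.

In all three cases, interior points of the simplex have unique preimages that depend smoothly on the point. So the medians are regular. $\blacksquare$

## 6 Relaxing the Stability Requirement

In this section $\mathcal Y=\mathbb R^d$ and the divergence is a norm. A median is *convex* if $\mathcal Z=\mathbb R^d$, the decoder is the identity, and each $\rho_y=\rho(y,\cdot)$ is finite and convex.

### 6.1 Known Tolerance

A booster knows $\varepsilon$ and could build it into the loss. Without convexity this removes the barrier. Under the loss $\min\{1,(\|y-g\|/\varepsilon-1)_+\}$, the objective is below $1/2$ at the target and above $1/2$ outside $B_{3\varepsilon}(z)$. Convex losses, such as Huber and $\varepsilon$-insensitive losses, still obey the bound.

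**Theorem 10.** *If a convex median is majority-stable with factor $\beta$ at a single tolerance $\varepsilon>0$, then $\beta\ge\kappa(\mathrm{div})$.*

The loss need no longer be a metric, so we work with subgradients. Fix $g$ and put $S(y)=-\partial\rho_y(g)$. Let $K^0=\operatorname{conv}\bigcup_yS(y)$, with closure $K$ and support function $h$.

**Lemma 11.** *Let a convex median be $(\alpha,\beta)$-stable at tolerance $\varepsilon$, where $1/2<\alpha<1$, and put $\theta=(1-\alpha)/\alpha$.*

*(i) $K$ is compact.*

*(ii) There is $C$, independent of $\alpha$, with $\langle v,y-g\rangle\ge\theta h(g-y)-C$ for all $y$ and $v\in S(y)$. Consequently $h(w)\ge\theta h(-w)$ for all $w$.*

*(iii) If $\|z-g\|>\beta\varepsilon$, then $\operatorname{conv}\bigcup_{y\in B_\varepsilon(z)}S(y)$ misses $-\theta K^0$.*

**Proof of Lemma 11.** By stability, $\rho_y+\theta\rho_{y'}$ has a minimizer in $B_{\beta\varepsilon}(y)$ for all $y,y'$.

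For (i), suppose $v_n\in\partial\rho_{y_n}(g)$, $|v_n|\to\infty$ and $v_n/|v_n|\to w$. Choose $y$ with $\langle w,u-g\rangle\ge1$ for all $u\in B_{\beta\varepsilon}(y)$. Let $u_n$ minimize $\rho_y+\theta\rho_{y_n}$. Then
$$\rho_y(g)-\rho_y(u_n)\ge\theta\big(\rho_{y_n}(u_n)-\rho_{y_n}(g)\big)\ge\theta\langle v_n,u_n-g\rangle\to\infty.$$
This is impossible, since $\rho_y$ is bounded on $B_{\beta\varepsilon}(y)$.

For (ii), take $v\in S(y)$, $v'\in S(y')$ and a minimizer $u$ of $\rho_y+\theta\rho_{y'}$. The subgradient inequality gives $\langle v+\theta v',u-g\rangle\ge0$. Replacing $u$ by $y$ costs at most $C=2\beta\varepsilon\max_K\|\cdot\|_*$. Taking the supremum over $v'$ proves the first claim. For the second, put $y=g+sw$ and let $s\to\infty$.

For (iii), a common point gives $\alpha\bar v+(1-\alpha)v'=0$, with $\bar v$ in the first hull and $v'\in K^0$. These convex combinations define an ensemble with weight at least $\alpha$ in $B_\varepsilon(z)$ whose objective is minimized at $g$. This contradicts stability. $\blacksquare$

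**Proof of Theorem 10.** Rescale so that $\varepsilon=1$, take $g=0$, and choose $V(y)\in S(y)$. Letting $\theta\uparrow1$ in Lemma 11(ii) gives $K=-K$ and condition (a) of Lemma 4. The set $K^0$ contains the relative interior of $K$, so each relative interior point lies in $-\theta K^0$ for some $\theta<1$. Lemma 11(iii) then gives condition (b), and Lemma 4 applies. $\blacksquare$

### 6.2 A Positive Edge

The preceding bounds let $\alpha$ approach $1/2$ without a rate. The next theorem gives one.

**Theorem 12.** *Let $\mathrm{div}$ be the $\ell_p$ distance, $1\le p\le2$. Let $J\ge1$ be an integer with $2^J\le d$, and let $0<\zeta\le2^{-(J+7)^2/4}$. If a convex median is $(\frac12+\zeta,\beta)$-stable at some tolerance $\varepsilon>0$, then*
$$\beta\ge\frac{2^{J/2}}{15(J+7)}.$$

Put $R=\min\{\sqrt d,\,2^{\sqrt{\log_2(1/\zeta)}}\}$ and $J=\lfloor2\log_2R\rfloor-7$. This gives $\beta=\Omega(R/\log2R)$, which is trivial when $J<1$. So the $\sqrt d$ barrier holds up to a logarithm already at edge $d^{-O(\log d)}$. Also, no dimension-free guarantee for convex medians can be polylogarithmic in $1/\zeta$.

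**Proof of Theorem 12.** Use the norm $\|x\|=d^{-1/p}\|x\|_p$, which lies between $\|x\|_1/d$ and $|x|/\sqrt d$. Rescale the space so that $\varepsilon=3(J+7)2^{-J/2}$, and suppose that $\beta\varepsilon\le1/5$. Below, $X$ and $Y$ are standard Gaussian vectors. Choose a measurable map $q$ with finite range such that $\|q(X)-X\|\le\varepsilon/6$ except with a probability $\delta$, which we may take as small as we like.

*Step 1: a kernel of low rank.* Each $\rho_y$ has a nonempty bounded set of minimizers and so is coercive. The ensemble given by the law of $q(Y)$ therefore has a minimizer $g$. At this $g$ there are vectors $v_y\in S(y)$ with $\mathbb E\,v_{q(Y)}=0$.

Call $z$ *far* if $\|z-g\|>\beta\varepsilon$. For far $z$, separate the two sets of Lemma 11(iii) inside $\operatorname{span}K$. This gives a nonzero $w_z\in\operatorname{span}K$ with
$$\langle w_z,v_y\rangle\ge\theta h(-w_z)\ge\theta^2h(w_z)\qquad\text{whenever }\|y-z\|\le\varepsilon.$$
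If $h(w_z)\le0$, Lemma 11(ii) would give $h(-w_z)\le0$ and so $w_z\perp K$. Hence we may normalize $h(w_z)=1$.

Define $M(x,y)=1-\langle w_{q(x)},v_{q(y)}\rangle$ if $q(x)$ is far, and $M(x,y)=0$ otherwise. This kernel is an inner product of bounded measurable maps into $\mathbb R^{d+1}$. It satisfies $0\le M\le1+1/\theta\le3$, and
$$M(x,y)\le1-\theta^2\le8\zeta\qquad\text{if }\|q(x)-q(y)\|\le\varepsilon.\tag{4}$$

*Step 2: independent pairs.* The variable $\|X\|_1/d$ has mean $\sqrt{2/\pi}$ and second moment at most one. By the Paley–Zygmund inequality, $\Pr\{\|X\|>1/4\}\ge0.3$. Since $\|X-g\|+\|X+g\|\ge2\|X\|$, symmetry gives $\Pr\{\|X-g\|>1/4\}\ge0.15$. Also $1/4-\varepsilon/6>1/5$. For independent $X$ and $Y$, therefore,
$$\mathbb E\,M(X,Y)=\Pr\{q(X)\text{ is far}\}\ge0.15-\delta\ge1/8.$$

*Step 3: correlated pairs.* At correlation $1-2^{-J}$ we have $X-Y=2^{(1-J)/2}G$, with $G$ standard Gaussian. The event $\|X-Y\|>2\varepsilon/3$ forces $|G|^2>2(J+7)^2d$. Since $\mathbb E\,e^{|G|^2/4}=2^{d/2}$, the condition in (4) fails with probability at most
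$$2^{d/2}e^{-(J+7)^2d/2}+2\delta\le4^de^{-(J+7)^2d/2}$$
for small $\delta$. At this correlation, then,
$$(\mathbb E\,M^{2d})^{1/(2d)}\le8\zeta+6e^{-(J+7)^2/4}\le14\cdot2^{-(J+7)^2/4}.$$
Lemma 14 in the appendix compares Steps 2 and 3. It gives $1/8\le14\cdot2^{-(7J+49)/4}\le14\cdot2^{-14}$, a contradiction. $\blacksquare$

### 6.3 Larger Search Spaces

Regularity excludes decoders that discard extra coordinates. We now allow these for linear features. A *$D$-feature median* has $\mathcal Z=\mathbb R^D$ and $\rho(y,u)=N(Ay-u)$, for a linear map $A$ and a norm $N$. Its decoder is arbitrary.

**Theorem 13.** *Let $\mathrm{div}$ be the Euclidean distance.*

*(i) A majority-stable $D$-feature median has factor $\beta\ge\sqrt{d/(\pi^3\log2D)}$.*

*(ii) For each integer $1\le k\le d$, factor $4\sqrt{\lceil d/k\rceil}$ is attained with $D\le d\,5^k$.*

In particular, a constant factor requires exponentially many features.

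**Proof of Theorem 13.** Let $B$ be the Euclidean unit ball and $K$ the dual ball of $N$. Choose $V(y)\in\partial N(Ay)$ with $V(-y)=-V(y)$. For $1\le i\le\dim\operatorname{aff}V(\mathbb R^d)\le D$, define the $1$-Lipschitz function
$$\lambda_i(x)=\inf\{r>0:\dim\operatorname{aff}V(x+rB)\ge i\}.$$

The one-point ensemble at the origin gives $\psi(0)=0$. Fix $x$ and $0<r<|x|/\beta$. Suppose a convex combination $\sum_i\nu_iV(a_i)$, with $a_i\in x+rB$, lies in $\operatorname{int}K$. Put weight $1-\alpha$ on the origin and $\alpha\nu_i$ on $a_i$. As in (2), $u=0$ is a minimizer when $\alpha$ is close to $1/2$, which contradicts stability. So $V(x+rB)$ lies in a supporting hyperplane $P$ of $K$.

Let $f(x')=\operatorname{dist}(x',\{y:V(y)\notin P\})$. Then $f(x)\ge r$. Also $f(-x)=0$, because $V$ is odd and $0\notin P$. If $f(x')>0$, the affine hull of $V(x'+sB)$ leaves $P$ as $s$ passes $f(x')$, so its dimension jumps there. Hence $f(x')$ always equals $0$ or one of the $\lambda_i(x')$.

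We finish with the Maurey–Pisier rotation (Pisier, 1986). Let $X,X'$ be independent standard Gaussians and $X_t=X\cos t+X'\sin t$. Apply the above with $x=X$. Lipschitz functions of $t$ have equal derivatives almost everywhere on the set where they agree. So, almost surely,
$$r\le f(X_0)-f(X_\pi)\le\int_0^\pi\max_i|\langle\nabla\lambda_i(X_t),\dot X_t\rangle|\,dt.$$
The right side does not depend on $r$ or $P$, so it also bounds $|X|/\beta$. For each $t$, $\dot X_t$ is a standard Gaussian independent of $X_t$. The integrand therefore has mean at most $\sqrt{2\log2D}$. Since $\mathbb E|X|\ge\sqrt{2d/\pi}$, claim (i) follows.

For (ii), split the coordinates into $b=\lceil d/k\rceil$ blocks of size at most $k$. In each block take a $\frac12$-net of the unit sphere with at most $5^k$ points, and use these points as the rows of $A$. Then $\|Ax\|_\infty\le|x|\le2\sqrt b\,\|Ax\|_\infty$. Let $N=\|\cdot\|_1$, and let $\psi(u)$ minimize $\|Ag-u\|_\infty$ over $g$. Every minimizer $u$ has $\|u-Az\|_\infty\le\varepsilon$. Hence $\|A(\psi(u)-z)\|_\infty\le2\varepsilon$ and $|\psi(u)-z|\le4\sqrt b\,\varepsilon$. $\blacksquare$

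## 7 Conclusion

With a suitable loss, a geometric median can boost any majority under $\ell_1$, $\ell_2$, $\mathrm{TV}$, $\mathrm H$ and $\sqrt{\mathrm{KL}}$ with an enlargement of order $\sqrt d$. No regular loss achieves a smaller order.

Two gaps remain. The first is the constant. Using Kalai's (1989) bound of $2^mm!$ flags for symmetric polytopes, which Winter (2026) derives from Mahler's conjecture, would double the lower bounds in our table without closing the gap. The second is the dependence on the edge. For convex medians in high-dimensional $\ell_2$, Theorem 12 gives roughly $2^{\sqrt{\log_2(1/\zeta)}}$, while the Euclidean median achieves $O(\zeta^{-1/2})$. We have not determined the true rate.

## Appendix A. Technical Lemma

The proof below iterates the trace bound for entrywise powers of a low-rank matrix, a technique used by Alon (2009).

**Lemma 14 (Low-rank kernels across scales).** *Let $M(x,y)=\langle a(x),b(y)\rangle\ge0$, where $a,b:\mathbb R^d\to\mathbb R^{d+1}$ are bounded and measurable. Write $\|M\|_{s,k}=(\mathbb E\,M(X,Y)^k)^{1/k}$ for jointly Gaussian standard vectors with $\mathbb E\,XY^\top=(1-s)I$. If $J\ge1$ is an integer with $2^J\le d$, then*
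$$\|M\|_{1,1}\le2^{(J^2+7J)/4}\,\|M\|_{2^{-J},\,2d}.$$

**Proof of Lemma 14.** Let $G,G'$ be independent standard Gaussians, and let $f,f'$ be bounded measurable maps into $\mathbb R^n$. Put $\Sigma=\mathbb E\,f(G)f(G)^\top$. Apply the Cauchy–Schwarz inequality to $\Sigma^{-1/2}f(G)$ and $\Sigma^{1/2}f'(G)$, with the inverse taken on the range of $\Sigma$. This gives
$$\mathbb E\langle f(G),f'(G)\rangle\le\sqrt n\,\big(\mathbb E\langle f(G),f'(G')\rangle^2\big)^{1/2}.\tag{5}$$

Let $Z$ be a third independent standard Gaussian, let $s\le1/2$, and let $k\ge1$ be an integer. Given $Z$, the kernel
$$(G,G')\mapsto M\big(\sqrt{1-s}\,Z+\sqrt s\,G,\ \sqrt{1-s}\,Z-\sqrt s\,G'\big)^k$$
is an inner product in dimension $n=\binom{d+k}k$, by the multinomial theorem. Unconditionally, the two arguments of $M$ have correlation $1-2s$ when $G'=G$, and $1-s$ when $G'$ is independent of $G$. Apply (5), average over $Z$ using Jensen's inequality, and use $n\le(e(1+d/k))^k$. We obtain
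$$\|M\|_{2s,k}\le\sqrt{e(1+d/k)}\;\|M\|_{s,2k}.$$

Use this for $j=0,\dots,J-1$, with $s=2^{-j-1}$ and $k=k_j=2^j\lceil d2^{-J}\rceil$. The $j$th factor is at most $\sqrt{e(1+2^{J-j})}\le2^{(J-j+3)/2}$, so the product is at most $2^{(J^2+7J)/4}$. Since $k_0\ge1$ and $k_J\le2d$, monotonicity of $L^k$ norms completes the proof. $\blacksquare$
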